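# Rare Neurons Set the Learning Time and the Critical Width of Mean Field ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a feature learning network must be before it learns as fast as its infinite width limit. We study a two layer ReLU network in the mean field ($\mu$P) parameterization, with both layers trained by gradient flow on Gaussian data in $D$ dimensions. The target is a polynomial of a few coordinates with no constant or linear part, whose lowest even Hermite degree is $k\ge2$. In the lazy regime, polynomial width reproduces the infinite width dynamics, and learning takes time of order $D^k$. In the rich regime, a network of polynomial width $N$ leaves the initial loss plateau at a time of order $D^{k/2}(\log N)^{-(k-1)/2}$, while the infinite width network leaves it at a time of order $D^{3/2-2/(k+1)}$. We prove a single formula that interpolates between these laws. Its leading constant is exact at all subcritical widths, and at all widths for Hermite and parity targets. The two times become comparable only at width $\exp(\Theta(D^{(k-1)/(k+1)}))$, because the infinite network learns through neurons that are too rare to occur in smaller networks. Ensembling does not remove the discrepancy, and the prediction variance can be of order one at widths exceeding every power of $D$.

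## 1 Introduction

Infinite width limits are among the main tools for studying how neural networks learn. In the lazy limit a network behaves as a kernel method [1, 2]. In the mean field or $\mu$P limit its features move, and a parameter $\gamma$ controls how far [3, 4, 5]. The second limit is the more plausible model of practice, provided that networks of realistic size are close to it.

Bordelon and Pehlevan [6] studied this proviso by expanding the training dynamics in powers of $1/N$. In the two layer models they solved, richer networks were closer to their limit, and finite width effects in online learning were governed by $D/N$. Their online calculation was for linear networks. On a realistic task they also observed that width changes the timescale of training, even after ensembling. This raises two questions. What replaces $D/N$ when a nonlinear network has to discover a feature? Does feature learning still bring the network closer to its limit?

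In this paper we answer both questions for ReLU networks and sparse polynomial targets. We do not expand in $1/N$. The analysis needs no small initialization, projection of the weights or layerwise training. Our contributions are as follows.

1. We show that in the lazy regime a network of polynomial width follows the infinite width dynamics past the onset of learning (Proposition 1).
2. We compute the learning time in the rich regime at every width from polynomial to infinite (Theorem 2). At $\gamma=1$ it is $o(D^{3/2})$ at infinite width for every $k$, but $D^{k/2}$ up to logarithms at polynomial width.
3. We locate the feature learning strength at which the required width jumps from polynomial to $\exp(\Theta(D^{(k-1)/(k+1)}))$ (Corollary 3). Standard $\mu$P lies far on the exponential side.
4. We show that the variance of the predictor over initializations can be of order one at superpolynomial widths (Proposition 4).

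### 1.1 Related Works

Dimension-free bounds on the distance between a two layer network and its mean field limit deteriorate exponentially with training time [7]. Central limit theorems describe the $N^{-1/2}$ fluctuations when the problem is fixed and $N\to\infty$ [8, 9]. Wen et al. [9] point out that such fluctuations cannot explain a monotone benefit of width, and they analyze growing horizons in a random features model. Experiments find that $\mu$P networks agree across widths on many tasks [10].

The closest results concern dimension-dependent times. Mahankali et al. [11] and Glasgow, Wu and Bruna [12] prove that polynomial width suffices for single index problems with long plateaus. In those results the neurons lie on a sphere and the readout is fixed. Uniform in time estimates are given in [13]. Our results show that polynomial width no longer suffices when both layers of a ReLU network are trained. A recent preprint [14] exhibits identical mean field predictions with exponentially different width requirements. Our question is how the requirement scales with dimension and feature learning strength under the standard initialization.

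The dependence of the plateau length on the lowest Hermite degree goes back to Ben Arous, Gheissari and Jagannath [15]. Targets that mean field dynamics learn in dimension-free time were characterized in [16]. The idea that the best aligned neuron wins a race and then grows appears in analyses of homogeneous networks of polynomial width [17, 18]. Edelman et al. [19] interpret width as a parallel search for lucky neurons. We add the tradeoff between luck and rarity that governs the infinite network, together with matching upper and lower bounds across widths. The resulting logarithmic dependence on $N$ resembles the effect of a cutoff on a travelling front [20]. Our stability estimate uses the splitting into a one-neuron Hessian and a positive semidefinite interaction, as in [8, 12].

## 2 Problem Setup

We use the parameterization of [6] with one hidden layer and $\phi(h)=\max(h,0)$:
$$
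f(x)=\frac1{\gamma N}\sum_{i=1}^N A_i\,\phi\Big(\frac{W_i\cdot x}{\sqrt D}\Big),\qquad \frac{d}{dt}(A,W)=-N\gamma^2\nabla\mathcal L,\qquad \mathcal L=\tfrac12\|y-f\|^2 .
$$
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of $x\sim\mathcal N(0,I_D)$. This is online learning without SGD noise, so $\mathcal L$ is the test loss.

The neurons $(A_i,W_i)\in\mathbb R^{1+D}$ are initialized as independent standard Gaussians, conditioned on $|A_i|\le|W_i|$. The conditioning discards a fraction at most $e^{-cD}$ of the neurons and keeps the flow away from the singular point $W_i=0$.

**Target.** The target $y$ is a fixed polynomial in $x_1,\dots,x_r$ that is not an odd function and satisfies
$$\|y\|=1,\qquad \mathbb E\,y=0,\qquad \mathbb E[y\,x]=0.$$
Let $k\ge2$ be the lowest even degree in its Hermite expansion. Odd degrees above one are orthogonal to every ReLU neuron. For even $k$, examples are $\mathrm{He}_k(x_1)/\sqrt{k!}$ and the parity $x_1\cdots x_k$.

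**Learning time.** For fixed $\delta>0$, define
$$T_N=\inf\{t:\ \mathcal L(t)\le(1-\delta)/2\}.$$
Our results hold for every $\delta\in(0,\delta_0]$, where $\delta_0>0$ depends only on $y$.

**Asymptotic regime.** We let $D\to\infty$ along any sequence such that $\gamma$ and $1/\gamma$ are bounded by a fixed power of $D$, and
$$N\in\mathbb N\cup\{\infty\},\qquad \log N/\log D\to\infty .$$
The abbreviation w.h.p. means with probability tending to one. Because the sequence is arbitrary, polynomial widths are covered by a diagonal argument. For each tolerance $\varepsilon$ there is a $C$ such that Proposition 1 and Theorem 2 hold for $D\ge C$ and $N\ge D^C$, with probability at least $1-\varepsilon$ and with $o(1)$ replaced by $\varepsilon$.

## 3 Review of the Mean Field Limit

Set
$$\theta=(a,w)=(A,W)/\sqrt D,\qquad \psi_\theta(x)=a\,\phi(w\cdot x),\qquad \kappa=\sqrt D/\gamma,\qquad s=t/\kappa .$$
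By homogeneity the dynamics become
$$
\frac{d\theta_s}{ds}=\nabla_\theta\langle y-f_s,\psi_\theta\rangle\big|_{\theta=\theta_s},\qquad f_s=\kappa\int\psi_{\theta_s}\,d\nu(\theta_0). \tag{1}
$$
At width $N$, $\nu$ is the empirical measure of the initial neurons. The mean field limit $N=\infty$ is obtained by taking $\nu$ to be their common law $\nu_\infty$ [3, 4, 21]. We write $f^N$ for the predictor when the width matters. Existence and uniqueness are reviewed in App. A.

Write $w=(u,w_\perp)$ with $u\in\mathbb R^r$, and put $b=|w_\perp|$. We describe a neuron using the quantities in Table 1.

| Alignment | Level | Mass | Correlation with the target |
|---|---|---|---|
| $z=(a,u)/b$ | $\lambda=D\lvert z_0\rvert^2/2$ | $\lvert\theta\rvert^2$ | $U(\theta)=\langle y,\psi_\theta\rangle$ |

*Table 1: One-neuron quantities. The level is fixed at initialization. Roughly a fraction $e^{-\lambda}$ of the neurons have level above $\lambda$.*

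For a unit vector $w$, the Hermite expansion of $\phi$ gives
$$
\mathbb E[y\,\phi(w\cdot x)]=g(u):=\sum_j\frac{\mathbb E[\phi\,\mathrm{He}_j]}{j!}\,\mathbb E[(u\cdot\nabla)^jy].
$$
The coefficients of $\phi$ are nonzero for even $j$ and zero for odd $j\ge3$. Hence $g$ is a polynomial independent of $D$, and its lowest homogeneous part $g_k$ has degree $k$. We have $U(\theta)=a|w|\,g(u/|w|)$.

Three constants of the target enter the results. Put $H(a,u)=a\,g_k(u)$ and
$$\Lambda=\max_{|z|=1}H(z)>0.$$
Let $\Gamma_-\le\Gamma_+$ be the smallest and largest of the numbers $|c|/2$, where $c$ runs over the nonzero critical values of $w\mapsto g(u)$ on the unit sphere. There are finitely many such values, and they do not depend on $D>r$. For Hermite and parity targets, $\Gamma_-=\Gamma_+$.

## 4 Escape and Growth of Rare Neurons

We first describe the mechanism informally. While $f$ is small, a weakly aligned neuron obeys $\dot z\approx\nabla H(z)$. In the best direction this reads $d|z|/ds=(k+1)\Lambda|z|^k$. A neuron of level $\lambda$ therefore aligns with the target after a time
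$$
\sigma(\lambda)=\frac1{(k^2-1)\Lambda}\Big(\frac D{2\lambda}\Big)^{(k-1)/2}.
$$
Once it reaches a direction of correlation $\Gamma$, its mass grows as $e^{4\Gamma s}$. Neurons of this level start with total mass about $e^{-\lambda}$, so they need a further time $\lambda/(4\Gamma)$ to affect the predictor.

A network of width $N$ contains levels up to about $\log N$. This suggests the definition
$$
S_N(\Gamma)=\min_{0<\lambda\le\log N}\Big[\sigma(\lambda)+\frac\lambda{4\Gamma}\Big],\qquad S_N=S_N(\Gamma_+). \tag{2}
$$
For every fixed $\Gamma$,
$$
S_N(\Gamma)\asymp(D/\lambda_N)^{(k-1)/2},\qquad \lambda_N=\min(\log N,\lambda_c),\qquad \lambda_c=D^{\frac{k-1}{k+1}}.
$$

The difficulty is that the force on a rare neuron is only of order $(\lambda/D)^{k/2}$, and the force exerted by all the other neurons must be shown to be smaller still. A bound on $\|f\|$ is too crude for this at $\gamma=1$. We instead show that typical neurons move slowly, and deduce that the low order Taylor coefficients of the force field are small (App. B). This controls the field at the positions of the rare neurons.

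## 5 Lazy Training Limit

Our first result holds for every $\gamma$ in the regime of Section 2. It describes the period before rare neurons matter.

**Proposition 1.** *There are $c,C>0$, depending only on $y$, such that for every fixed $B$ the following hold w.h.p.*

1. *$\|f^N_t-f^\infty_t\|\le D^{-B}$ for all $t\le c\kappa S_\infty$.*
2. *$\|f^N_t\|^2\le CtD^{-k}+D^{-B}$ for all $t\le c\kappa S_N$.*
3. *If $\kappa S_N/D^k\to\infty$, then $c\delta D^k\le T_N\le C\delta D^k$.*

The proof is in App. E. The time $D^k$ is the familiar scale on which a rotation invariant kernel learns degree $k$ [22]. For small enough $\gamma$, learning begins well inside the window of part 1, and the infinite width description is accurate.

## 6 Rich Regime

### 6.1 Learning Time at Every Width

Our main result applies when rare neurons are faster than the kernel. It includes $\gamma=1$ at all the widths we consider.

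**Theorem 2.** *Suppose $\kappa S_N\le D^{k-\zeta}$ for some fixed $\zeta>0$. Then w.h.p.*
$$
(1-o(1))\,\frac{\sqrt D}{\gamma}\,S_N(\Gamma_+)\ \le\ T_N\ \le\ (1+o(1))\,\frac{\sqrt D}{\gamma}\,S_N(\Gamma_-).
$$
*In particular, if $\log N=o(\lambda_c)$, then*
$$
T_N=\frac{1+o(1)}{(k^2-1)\Lambda\,\gamma}\cdot\frac{D^{k/2}}{(2\log N)^{(k-1)/2}},
$$
*whereas for $N=\infty$,*
$$T_\infty\asymp \gamma^{-1}D^{\frac32-\frac2{k+1}}.$$

The proof is in App. F. When $\Gamma_-=\Gamma_+=\Gamma$, the two bounds coincide at every width. The unconstrained minimizer in (2) and the infinite width time are then
$$
\lambda_*=\Big(\frac{2\Gamma}{(k+1)\Lambda}\Big)^{\frac2{k+1}}\Big(\frac D2\Big)^{\frac{k-1}{k+1}},\qquad T_\infty\sim\frac{\sqrt D}\gamma\cdot\frac{k+1}{k-1}\cdot\frac{\lambda_*}{4\Gamma}.
$$

As an example, take $y=(x_1^2-1)/\sqrt2$ and $\gamma=1$. Then $g(u)=u^2/(2\sqrt\pi)$, $\Lambda=1/(3\sqrt{3\pi})$ and $\Gamma=1/(4\sqrt\pi)$. We obtain
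$$
T_N\sim\sqrt{\frac{3\pi}2}\,\frac D{\sqrt{\log N}}\quad\text{for }\log N\ll D^{1/3},\qquad T_\infty\sim\frac{3^{4/3}\sqrt\pi}2\,D^{5/6}.
$$

Below the critical width, wider networks learn sooner, but the gain is slow. Squaring the width divides the learning time by $2^{(k-1)/2}$.

### 6.2 Feature Learning Raises the Critical Width

The infinite width learning time crosses the kernel time $D^k$ at
$$\gamma_c=D^{\frac32-\frac2{k+1}-k}.$$
Note that $\gamma_c\to0$ for every $k\ge2$.

**Corollary 3.** *Fix $K\ge1$ and $\zeta>0$.*

1. *If $\gamma=o(\gamma_c)$, then $\sup_{t\le KT_\infty}\|f^N_t-f^\infty_t\|\to0$ in probability.*
2. *If $\gamma\ge D^\zeta\gamma_c$ and $\log N=o(\lambda_c)$, then $\mathbb E\sup_{t\le KT_\infty}\|f^N_t\|^2\to0$, although $\langle y,f_t^\infty\rangle\ge\delta/2$ for all $t\ge T_\infty$.*
3. *If $\gamma\ge D^\zeta\gamma_c$ and $\Gamma_-=\Gamma_+$, then $T_N/T_\infty\to1$ in probability if and only if $\log N\ge(1-o(1))\lambda_*$.*

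Part 2 also applies to the average of any number of independently initialized networks. The ensemble is still on the plateau after the infinite network has left it.

Since $S_\infty\asymp\lambda_c$, following the mean field dynamics up to the time $s\asymp S_\infty$ at which they learn requires width exponential in $s$. The exponential dependence on time in general approximation bounds is therefore attained on a standard learning problem.

## 7 Variance Can Be of Order One at Superpolynomial Width

Below the critical width, the end of the plateau is decided by the few best neurons. Its timing can therefore vary between initializations by much more than the duration of the drop.

**Proposition 4.** *Suppose $\log D\ll\log N_0\ll D^{(k-1)/(k+3)}$ and $\kappa S_{N_0}\le D^{k-\zeta}$. For all large $D$ there are a width $N\in[N_0,N_0^2]$ and a deterministic time $t$ such that*
$$\operatorname{Var}\,\langle y,f^N_t\rangle\ge c,$$
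*where $c>0$ depends only on $y$.*

The proof is in App. G. By Proposition 1, lazy networks of the same width are w.h.p. within $D^{-B}$ of a deterministic trajectory when they leave the plateau. In this problem, feature learning amplifies initialization variance.

## 8 Discussion

We found that the infinite width ReLU network learns by exponentially amplifying a vanishing fraction of its neurons. This route is much faster than any available to the same network at polynomial width. The perturbative calculations of [6] are not contradicted, since they concern $N\to\infty$ for a fixed problem. However, two lessons of their solvable models do not extend to these targets: the required width is not governed by $D/N$, and richer training can move a network far from its limit. Learning times derived at infinite width can have the wrong exponent for every network of polynomial size.

Our analysis has several limitations. It treats population gradient flow in two layer networks without biases, and it follows the loss through a constant fractional drop rather than to convergence. Theorem 2 leaves out a window of factor $D^\zeta$ next to the lazy regime. When $\Gamma_-<\Gamma_+$ and $\log N\gtrsim\lambda_c$, it determines the learning time only up to a constant. Proposition 4 gives one width in each window, although we expect the conclusion at all of them. It would be interesting to learn how depth, SGD noise and normalization layers change the critical width.

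# Appendix

## A Preliminaries

We use the time $s$ throughout, and a dot denotes $d/ds$. Constants $c,C$ depend only on $y$ unless stated otherwise. All estimates are for sufficiently large $D$. We write $\hat\theta=\theta/|\theta|$ and $\varrho=|z|+D^{-1/2}$.

**Features.** Directly from the definition,
$$
\|\psi_\theta\|\le|\theta|^2/2,\qquad \|e\cdot\nabla\psi_\theta\|\le|e||\theta|. \tag{3}
$$
If $|w|\ge1/2$, $|\theta|\le3$ and $|e|\le1/4$, then
$$
\|\psi_{\theta+e}-\psi_\theta-e\cdot\nabla\psi_\theta\|\le C|e|^{5/4}. \tag{4}
$$
Indeed, the Taylor remainder of $\phi$ is at most the increment of its argument, and it vanishes unless the argument changes sign. A sign change has probability at most $C|e|$, so Cauchy–Schwarz gives (4).

**Well-posedness.** If $\vartheta$ is the angle between $w$ and $w'$, then
$$\nabla_w\mathbb E[\phi(w\cdot x)\phi(w'\cdot x)]=\frac1{2\pi}\Big[(\pi-\vartheta)w'+|w'|\sin\vartheta\,\frac w{|w|}\Big].$$
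This is locally Lipschitz for $w,w'\ne0$. By homogeneity it suffices to follow initial points on the unit sphere, so Picard iteration gives a unique local solution of (1). The quantity $|w|^2-a^2$ is conserved, so neurons stay in the cone $|a|\le|w|$. Moreover,
$$
\dot{\mathcal L}=-\kappa\int|\dot\theta|^2d\nu,\qquad \mathcal L=\tfrac12-\langle y,f\rangle+\tfrac12\|f\|^2. \tag{5}
$$
Hence $|\dot\theta|\le\|y-f_0\|\,|\theta|$, and the solution is global. The same applies when $\nu$ has total mass below one.

**Mass and direction.** By homogeneity and (3),
$$
\Big|\frac d{ds}\log|\theta|^2-4U(\hat\theta)\Big|\le2\|f\|,\qquad \frac d{ds}U(\hat\theta)=|\nabla_{\rm sph}U(\hat\theta)|^2+O(\|f\|). \tag{6}
$$
At a critical point of $U$ on the sphere we have $\nabla U=2U\theta$. Since $a\,\partial_aU=U$, this forces $a^2=1/2$ when $U\ne0$. The positive critical values therefore lie in $[\Gamma_-,\Gamma_+]$, and $\max U=\Gamma_+$. Both $U$ and $|\nabla_{\rm sph}U|$ depend only on $(a,u,b)$. Compactness now gives the following, uniformly in $D$.

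**(Trapping.)** For each compact interval $I\subset(0,\Gamma_-)$ there is $c_I>0$ such that $\frac d{ds}U(\hat\theta)\ge c_I$ whenever $U(\hat\theta)\in I$ and $\|f\|\le c_I$.

**Bulk and outliers.** Choose a sequence $\ell$ with
$$\log D\ll\ell\ll\lambda_N,\qquad \ell\le\log^2D.$$
Call a quantity *negligible* if it is at most $e^{-c'\ell}$ for some fixed $c'>0$. A negligible quantity remains so after multiplication by any fixed power of $D$.

The *bulk* $\mathcal B$ consists of the initial neurons with level at most $\ell$ and $b\in[3/4,5/4]$. All other neurons are *outliers*. An outlier is *tame* if initially $b\in[3/4,5/4]$ and its level is at most $\lambda_{\max}=D^{k/(k+1)}$. Otherwise it is *wild*. Note that $\lambda_c\ll\lambda_{\max}\ll D$.

Before conditioning, the level equals $\chi^2_{r+1}/(2b^2)$ with $b$ independent of the numerator. Also $\mathbb P(|b-1|>\varepsilon)\le e^{-c_\varepsilon D}$. Therefore
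$$
\nu_\infty(\text{level}\ge\lambda)=e^{-(1+o(1))\lambda}\quad\text{uniformly for }\ell\le\lambda\le\lambda_{\max}. \tag{7}
$$
Since $z/|z|$ is uniform, (7) remains true if we also require $z$ to lie in a fixed nonempty open cone and $b\in[3/4,5/4]$.

Finally, fix a horizon $\bar S\ge2S_N(\Gamma_-)$ with $\bar S=O(S_N)$, and put $h=(\ell/D)^{(k-1)/2}$. Then
$$h\bar S\to0. \tag{8}$$

## B The Reference Flow

The *reference flow* is the solution of (1) with $\nu$ replaced by the restriction $\bar\nu$ of $\nu_\infty$ to $\mathcal B$. It is deterministic. Denote its predictor by $\bar f_s$ and its loss by $\bar{\mathcal L}$. The symmetry $a\mapsto-a$ of $\bar\nu$ gives $\bar f_0=0$, and hence $\|y-\bar f_s\|\le1$.

**Lemma 5.** *The following hold uniformly for $s\le\bar S$.*

1. *The potential $V_s(\theta)=\langle y-\bar f_s,\psi_\theta\rangle$ has the form $b^2\mathcal V_s(z)$. For $|z|\le1$ and $j=0,1,2$,*
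$$
|\nabla^j\mathcal V_s|\le C\varrho^{k+1-j},\qquad |\nabla\mathcal V_s-\nabla H|\le C\big(D^{-1/2}+\|\bar f_s\|\varrho+\varrho^2\big)\varrho^{k-1}. \tag{9}
$$
*Consequently $\|\nabla^2V_s\|_{\rm op}\le Ch$ on $\mathcal R=\{|z|\le2\sqrt{\ell/D},\ 1/2\le b\le2\}$.*
2. *For every reference neuron, $\varrho$ and $b$ remain within a factor $1+o(1)$ of their initial values.*
3. *$\|\bar f_s\|^2\le2\langle y,\bar f_s\rangle\le C\kappa sD^{-k}$. If $\kappa s\le cD^k$, then $-\dot{\bar{\mathcal L}}\ge c\kappa D^{-k}$.*

**Proof.** *Step 1: symmetry makes the potential smooth.* By uniqueness, $\bar f_s$ is invariant under rotations of the last $n=D-r$ coordinates. So is $y$. Write $x=(x_\parallel,x_\perp)$ and $R=|x_\perp|/\sqrt n$. Let $Z$ be one coordinate of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$, and put $\chi(v)=\mathbb E\,\phi(v+Z)$.

For any invariant function $F$, averaging $\psi_\theta$ over rotations gives
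$$
\langle F,\psi_\theta\rangle=ab\,v_F(u/b),\qquad v_F(p)=\big\langle F,\,R\,\chi(p\cdot x_\parallel/R)\big\rangle .
$$
The function $\chi''$ is the density of $Z$, proportional to $(1-v^2/n)_+^{(n-3)/2}$. Its derivatives of any fixed order are bounded uniformly for large $n$. Fixed positive and negative moments of $R$ are also bounded. Therefore
$$\|v_F\|_{C^{k+1}(|p|\le1)}\le C\|F\|. \tag{10}$$

Put $q_s=v_y-v_{\bar f_s}$. Then $\mathcal V_s(z)=\alpha\,q_s(p)$ for $z=(\alpha,p)$. The function $v_y(p)=\sqrt{1+|p|^2}\,g(p/\sqrt{1+|p|^2})$ has Taylor polynomial $g_k$ through degree $k$. A neuron moving in the potential $V_s$ obeys
$$
\dot a=b\,q_s(p),\qquad \dot b=b(2\mathcal V_s-z\cdot\nabla\mathcal V_s),\qquad \dot z=\nabla\mathcal V_s-z(2\mathcal V_s-z\cdot\nabla\mathcal V_s). \tag{11}
$$

*Step 2: slow motion bounds the Taylor coefficients.* Let $\mathcal E(s)^2=\int|\dot\theta_s|^2d\bar\nu$. Initially $\dot\theta=\nabla U=O(|z|^k)$, so $\mathcal E(0)\le C_0D^{-k/2}$. We work on the maximal interval $[0,s']\subset[0,\bar S]$ on which $\mathcal E\le2C_0D^{-k/2}$.

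On this interval, the root mean square displacement of the neurons is at most $C\bar SD^{-k/2}=o(D^{-1/2})$. Thus the joint law of $\xi=\sqrt D\,u/b$ and $b$ converges weakly to $\mathcal N(0,I_r)\otimes\delta_1$, uniformly in $s$. In particular, the Gram matrix of the monomials in $\xi$ of degree at most $k$, restricted to $\{|\xi|\le1,\ b\ge1/2\}$, is uniformly positive definite.

By (10), the degree $k$ Taylor polynomial of $\xi\mapsto q_s(\xi/\sqrt D)$ has error $O(D^{-(k+1)/2})$ on this set. Since $\dot a=b\,q_s(p)$, we obtain
$$
\sum_{j=0}^kD^{-j/2}|\nabla^jq_s(0)|\le C\big(\mathcal E(s)+D^{-(k+1)/2}\big). \tag{12}
$$
For $j<k$ this gives $|\nabla^jv_{\bar f_s}(0)|=|\nabla^jq_s(0)|\le CD^{-(k-j)/2}$. The $k$th derivatives of $v_{\bar f_s}$ are at most $C\|\bar f_s\|$ by (10). Taylor's theorem now yields (9).

The second derivatives of $b^2\mathcal V_s((a,u)/b)$ in $(a,u,b)$ are $O(\varrho^{k-1})$. In the remaining directions, the Hessian of $V_s$ equals $b^{-1}\partial_bV_s=O(\varrho^{k+1})$ times the identity. This proves part 1 on $[0,s']$.

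By (9) and (11), $|\dot\varrho|\le C\varrho^k$ and $|\dot b|\le Cb\varrho^{k+1}$. Together with (8), this proves part 2 on $[0,s']$. In particular, the reference neurons stay in $\mathcal R$.

*Step 3: the motion stays slow.* The map $s\mapsto\bar f_s$ is $C^1$ in $L^2$, so Step 1 allows us to differentiate $\dot\theta=\nabla V_s(\theta)$. This gives
$$
\frac12\frac d{ds}\mathcal E^2=\int\dot\theta^\top\nabla^2V_s\,\dot\theta\,d\bar\nu-\frac1\kappa\|\dot{\bar f}_s\|^2\le Ch\,\mathcal E^2 .
$$
Hence $\mathcal E\le(1+o(1))C_0D^{-k/2}$ on $[0,s']$, which forces $s'=\bar S$.

*Step 4: the predictor.* The first inequality of part 3 follows from (5) and $\bar{\mathcal L}\le1/2$. For the second, part 2 gives
$$\frac d{ds}\langle y,\bar f_s\rangle=\kappa\int\nabla U\cdot\dot\theta\,d\bar\nu\le C\kappa\int\varrho^{2k}d\bar\nu\le C\kappa D^{-k}.$$
If $\kappa s\le cD^k$ with $c$ small, then $|\nabla^kq_s(0)|\ge|\nabla^kg_k|-C\|\bar f_s\|\ge\frac12|\nabla^kg_k|$. Now (12) gives $\mathcal E\ge cD^{-k/2}$, and $-\dot{\bar{\mathcal L}}=\kappa\mathcal E^2$. ∎

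## C Comparison with the Reference Flow

We return to the network of width $N\le\infty$. Define its outlier mass and, for a fixed $c_0\in(0,1)$, a stopping time:
$$
M(s)=\int_{\mathcal B^c}|\theta_s|^2d\nu,\qquad \tau=\min\big(\bar S,\ \inf\{s:M(s)\ge e^{-c_0\ell}\}\big).
$$
By (7) and Markov's inequality, $M(0)<e^{-c_0\ell}$ w.h.p. For a bulk neuron, let $\bar\theta_s$ be the reference trajectory with the same initial point, and put $e_s=\theta_s-\bar\theta_s$.

**Lemma 6.** *W.h.p., $\|f_s-\bar f_s\|$ and $\sup_{\mathcal B}|e_s|$ are negligible, uniformly for $s\le\tau$.*

**Proof.** Let $\eta_s=\int_{\mathcal B}\psi_{\bar\theta_s}d\nu-\bar f_s/\kappa$. This vanishes when $N=\infty$. Otherwise, both $\eta_s$ and $\dot\eta_s$ are averages of $N$ independent, centered, bounded elements of $L^2$. So $\mathbb E\sup_{s\le\bar S}\|\eta_s\|\le C(1+\bar S)N^{-1/2}$, and w.h.p. this supremum is at most $e^{-\ell}$.

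Put $X=\int_{\mathcal B}|e|^2d\nu$. We argue as long as $s\le\tau$, $X\le e^{-c_0\ell}$ and $\sup|e|\le1/D$. The segment from $\bar\theta$ to $\theta$ then lies in $\mathcal R$. By (3), (4) and Jensen's inequality,
$$
\int_{\mathcal B}e\cdot\nabla\psi_\theta\,d\nu=\frac{f-\bar f}\kappa+\mathsf r,\qquad \|\mathsf r\|\le2e^{-c_0\ell}+CX^{5/8}. \tag{13}
$$
We have $\dot e=\nabla V_s(\theta)-\nabla V_s(\bar\theta)-\nabla_\theta\langle f-\bar f,\psi_\theta\rangle$. Lemma 5 and (13) give
$$
\tfrac12\dot X\le ChX-\frac{\|f-\bar f\|^2}\kappa+\|f-\bar f\|\,\|\mathsf r\|\le ChX+\frac\kappa4\|\mathsf r\|^2 .
$$
Since $\kappa X^{1/4}\le h$, it follows that $\dot X\le ChX+C\kappa e^{-2c_0\ell}$. By (8), $X\le C\kappa\bar Se^{-2c_0\ell}$.

Equation (13) now gives $\|f-\bar f\|\le\kappa(C\sqrt X+\|\mathsf r\|)$, which is negligible. Finally, $|\dot e|\le Ch|e|+C\|f-\bar f\|$ shows that $\sup|e|$ is negligible. Both provisional bounds are strictly improved, so they hold up to time $\tau$. ∎

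From now on we work on this event. In particular, $|\mathcal L(0)-1/2|$ is negligible.

For $s\le\tau$, every neuron moves in the potential $V_s$, up to an additional force of size at most $\|f-\bar f\|\,|\theta|$. Since $\varrho\ge D^{-1/2}$, this error can be absorbed in (9). Thus, whenever $|z|\le1$,
$$
|\dot z-\nabla H(z)|\le C\big(D^{-1/2}+\|\bar f_s\|\varrho+\varrho^2\big)\varrho^{k-1},\qquad \Big|\frac d{ds}\log|\theta|^2\Big|\le C\varrho^{k+1}. \tag{14}
$$

## D Dynamics of the Outliers

For a tame outlier of level $\lambda$, write $\sigma=\sigma(\lambda)$. Its initial alignment $z_0$ tends to zero uniformly, and $\sigma\to\infty$. For a wild outlier, set $\sigma=0$. Define the envelope
$$m_s(K,\Gamma)=|\theta_0|^2\exp\big(4\Gamma(s-K\sigma)_+\big).$$

### D.1 A Single Outlier

**Lemma 7.** *Let $s\le\tau$.*

(a) *There is $K_0>0$, depending only on $y$, such that every outlier satisfies $|\theta_s|^2\le2m_s(K_0,1)$.*

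*Suppose also that $\kappa S_N\le D^{k-\zeta}$. Fix a small $\varepsilon>0$ and any $K\ge1$. The following hold with constants $c',C'$ that may depend on $\varepsilon$ and $K$.*

(b) *Every outlier satisfies $|\theta_s|^2\le2m_s(1-\varepsilon,\Gamma_++\varepsilon)$.*

(c) *Every outlier with $U(\hat\theta_s)<\Gamma_-/2$ satisfies $|\theta_s|^2\le C'm_s(K,2\Gamma_+)$.*

(d) *There is a fixed nonempty open cone such that every tame outlier with $z_0$ in this cone satisfies*
$$|\theta_s|^2\ge c'\exp\big(4(\Gamma_--\varepsilon)(s-(1+\varepsilon)\sigma)\big).$$

**Proof.** (a) By (14), $|\dot z|\le C|z|^k$ for $\sqrt{\ell/D}\le|z|\le1$. For small $K_0$, a tame outlier therefore has $|z|\le2|z_0|$ until time $K_0\sigma$. During this period, $\log|\theta|^2$ changes by $O(\sigma|z_0|^{k+1})=o(1)$. At all times, and for every neuron, its growth rate is at most $2\|y-f\|\le4$.

For the remaining parts, Lemmas 5 and 6 give $\|\bar f_s\|+\|f_s\|=o(1)$. By (6), the growth rate of every neuron is at most $4\Gamma_++o(1)$. This settles (b) and (c) for wild outliers.

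Given $\varepsilon_1>0$, choose a constant $\rho>0$ so small that (14) gives $|\dot z-\nabla H|\le\varepsilon_1|z|^k$ on the annulus $\sqrt{\ell/D}\le|z|\le\rho$. There, with $\hat z=z/|z|$,
$$
\Big|\frac{d|z|}{ds}-(k+1)H(\hat z)|z|^k\Big|\le\varepsilon_1|z|^k,\qquad \frac d{ds}H(\hat z)=|z|^{k-1}\big(|\nabla_{\rm sph}H(\hat z)|^2+O(\varepsilon_1)\big). \tag{15}
$$

(b) For small $\varepsilon_1$, the quantity $|z|$ is dominated by the solution of $\dot v=(1+\varepsilon/2)(k+1)\Lambda v^k$ with $v(0)=|z_0|$. This solution is $O(|z_0|)$ until time $(1-\varepsilon)\sigma$. We conclude as in (a).

*Cone property.* The polynomial $H$ has finitely many critical values on the sphere. Let $\Lambda'\in(0,\Lambda)$ be a regular value, and take $\varepsilon_1$ and $\rho$ small in terms of $\Lambda'$. Consider a neuron in the annulus with $H(\hat z)\ge\Lambda'$.

By (15), it keeps this inequality and satisfies $d|z|/ds\ge((k+1)\Lambda'-\varepsilon_1)|z|^k$ until $|z|=\rho$. Along the way $\int\varrho^{k+1}ds=O(1)$, so its mass changes by a bounded factor. At the exit,
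$$U(\hat\theta)=\frac{H(z)+O(\rho^{k+2})}{1+\rho^2}\ge\tfrac12\Lambda'\rho^{k+1}.$$
By Trapping, the neuron reaches $\{U(\hat\theta)\ge\Gamma_--\varepsilon/2\}$ within a further bounded time, and it stays there until $\tau$.

(c) Take $\Lambda'<\Lambda/(4K)$ and $\varepsilon_1\le\Lambda'$. Until the neuron enters the part of the annulus where $H(\hat z)\ge\Lambda'$, the quantity $|z|$ is dominated by the solution of $\dot v=(k+1)\Lambda v^k/(2K)$. This solution is at most $2|z_0|$ until time $K\sigma$.

If the neuron does not enter before $K\sigma$, the bound follows as in (a). If it does enter, the cone property shows that its mass changes by a bounded factor until it reaches $\{U(\hat\theta)\ge\Gamma_-/2\}$. It does not leave that set before $\tau$, so the bound follows in this case too.

(d) Take $\Lambda'>(1-\varepsilon/4)\Lambda$ and the cone $\{H(\hat z)>\Lambda'\}$. By the cone property, the neuron reaches $\{U(\hat\theta)\ge\Gamma_--\varepsilon/2\}$ before time $(1+\varepsilon)\sigma$, having lost at most a bounded factor of mass. By (6), it then grows at rate at least $4(\Gamma_--\varepsilon)$. ∎

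### D.2 Summing over Outliers

Define
$$S_N(K,\Gamma)=\min_{0<\lambda\le\log N}\big[K\sigma(\lambda)+\lambda/(4\Gamma)\big].$$
For fixed $K,\Gamma>0$ this is of order $S_N$. The substitution $\lambda=K^{2/(k+1)}\lambda'$ shows that
$$S_N(K,\Gamma)\ge K^{2/(k+1)}S_N(\Gamma)\qquad\text{for }K\ge1. \tag{16}$$

**Lemma 8.** *Fix $K,\Gamma>0$ and $\varepsilon\in(0,1)$. W.h.p., for all $s\le(1-\varepsilon)S_N(K,\Gamma)$,*
$$\int_{\mathcal B^c}m_s(K,\Gamma)\,d\nu\le e^{-\varepsilon\ell/4}.$$

**Proof.** We claim that w.h.p. every tame level $\lambda$ present in the network satisfies
$$S_N(K,\Gamma)\le(1+\varepsilon/2)\big[K\sigma(\lambda)+\lambda/(4\Gamma)\big].$$
If $\log N\ge\lambda_{\max}/2$, the constraint in the minimum is inactive, so this holds for all $\lambda$. Otherwise, (7) and a union bound show that no level exceeds $(1+\varepsilon')\log N$, for any fixed $\varepsilon'>0$. Taking $\varepsilon'$ small proves the claim.

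Consequently $4\Gamma(s-K\sigma(\lambda))_+\le(1-\varepsilon/2)\lambda$. Summing (7) over unit intervals of levels, the $\nu_\infty$-integral of $|\theta_0|^2e^{(1-\varepsilon/2)\lambda}$ over tame outliers is at most $e^{-\varepsilon\ell/3}$. Markov's inequality handles these neurons.

If $\log N\le\lambda_c$, there are w.h.p. no wild outliers. Otherwise $s=O(\lambda_c)$. By Cauchy–Schwarz and (7), their expected contribution is then at most $\exp(O(\lambda_c)-\lambda_{\max}/3)$, and Markov's inequality applies again. ∎

## E Proof of Proposition 1

Take $c_0=1/16$. By Lemma 7(a) and Lemma 8 with $\varepsilon=1/2$, we have $M(s)\le2e^{-\ell/8}$ for $s\le\min(\tau,S_N(K_0,1)/2)$. Therefore $\tau\ge cS_N$. By Lemma 6, $\|f_s^N-\bar f_s\|$ is negligible for $s\le cS_N$.

The same $\ell$ is admissible for width $\infty$, and it gives the same reference flow. Since $S_\infty\le S_N$, part 1 follows from the triangle inequality. Part 2 follows from Lemma 5(3) and $t=\kappa s$.

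Under the hypothesis of part 3, the comparison covers all $t\le cD^k$. On this interval, Lemma 5(3) and (5) give
$$ctD^{-k}\le\tfrac12-\bar{\mathcal L}\le CtD^{-k}.$$
This proves part 3 when $\delta_0$ is small. ∎

## F Proofs of Theorem 2 and Corollary 3

We may assume $\zeta\le1$. Fix a small $\varepsilon>0$ and take $c_0=\varepsilon/8$.

### F.1 The End of the Plateau

By Lemmas 7(b) and 8, $M(s)\le2e^{-\varepsilon\ell/4}$ as long as $s\le\tau$ and $s\le(1-\varepsilon)S_N(1-\varepsilon,\Gamma_++\varepsilon)$. Hence $\tau\ge(1-C\varepsilon)S_N(\Gamma_+)$.

For the upper bound, let $\lambda^\circ\asymp\lambda_N$ attain the minimum defining $S_N(\Gamma_-)$. Consider the tame outliers in the cone of Lemma 7(d) with level in $[(1-\varepsilon)\lambda^\circ,\lambda^\circ]$. By (7), their probability is $e^{-(1-\varepsilon+o(1))\lambda^\circ}$. Since $\lambda^\circ\le\log N$, their expected number diverges, and w.h.p. their $\nu$-measure is at least $e^{-\lambda^\circ}$.

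If $\tau$ exceeded
$$(1+\varepsilon)\,\sigma\big((1-\varepsilon)\lambda^\circ\big)+\frac{\lambda^\circ}{4(\Gamma_--\varepsilon)},$$
then Lemma 7(d) would give $M\ge c'$ at that time, contradicting the definition of $\tau$. Thus w.h.p.
$$
(1-C\varepsilon)S_N(\Gamma_+)\le\tau\le(1+C\varepsilon)S_N(\Gamma_-)<\bar S. \tag{17}
$$
In particular $M(\tau)=e^{-c_0\ell}$. By Lemmas 5 and 6, $\langle y,f_s\rangle=O(D^{-\zeta})$ for $s\le\tau$. Equation (5) then gives $T_N\ge\kappa\tau$.

By (16), we can choose $K$ so that $S_N(K,2\Gamma_+)\ge2\bar S$. Lemma 7(c) and Lemma 8, the latter with tolerance $1/2$, show that the outliers with $U(\hat\theta_\tau)<\Gamma_-/2$ have mass $O(e^{-\ell/8})$. Therefore
$$
\text{the outliers with }U(\hat\theta_\tau)\ge\Gamma_-/2\text{ have mass at least }\tfrac12e^{-c_0\ell}. \tag{18}
$$

### F.2 The Drop in the Loss

After time $\tau$ the comparison with the reference flow is no longer available. We show directly that the bulk cannot prevent the outliers from lowering the loss. The constants $c,C$ in this subsection do not depend on $\varepsilon$.

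Put
$$\mu=\kappa M,\qquad \omega=D^{-\zeta/2},\qquad \beta=\Gamma_-/24,\qquad J=2c_0\ell/\Gamma_- .$$
Let $\delta_1>0$ be small, depending only on $y$. Let $s_1$ be the first time after $\tau$ at which one of the following occurs:

- (A) $\mu=\delta_1$;
- (B) $\langle y,f\rangle=(\Gamma_++1)(\mu+\omega)$;
- (C) $s=\tau+J$.

At time $\tau$, $\mu$ is negligible and $\langle y,f\rangle=o(\omega)$, so $s_1>\tau$. On $[\tau,s_1]$, equation (5) and the monotonicity of the loss give
$$
\|f_s\|^2\le C(\mu(s)+\omega),\qquad \mathcal L(\tau)-\mathcal L(s)\le C(\mu(s)+\omega). \tag{19}
$$

*Outliers.* For small $\delta_1$, Trapping shows that the sets $\{U(\hat\theta)\ge\Gamma_-/2\}$ and $\{U(\hat\theta)\ge\beta\}$ cannot be left during $[\tau,s_1]$. By (6), the growth rate of mass is at least $\Gamma_-$ in the first set, at least $2\beta$ in the second, and at most $6\beta$ outside the second.

If (C) occurred, (18) would give $\mu(s_1)\ge\kappa e^{c_0\ell}/2>\delta_1$. So (C) is excluded.

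The outliers outside the second set at a given time have been outside it since $\tau$. They contribute at most $\kappa e^{-c_0\ell+6\beta J}=\kappa e^{-c_0\ell/2}\le\omega$ to $\mu$. Consequently
$$
\mu(s')\le e^{-2\beta(s-s')}\mu(s)+\omega\qquad\text{for }\tau\le s'\le s\le s_1. \tag{20}
$$

*Displacement of the bulk.* Put $Y(s)=\sqrt{\mu(s)}+\ell\sqrt\omega$ and $d_s=|\theta_s-\theta_\tau|$. Divide $[\tau,s]$ into intervals of length at most one, starting from $s$, and apply Cauchy–Schwarz on each. With (5), (19), (20) and $J\le C\ell$, this gives
$$
\Big(\kappa\int_{\mathcal B}d_s^2\,d\nu\Big)^{1/2}\le\int_\tau^s|\dot{\mathcal L}|^{1/2}\le CY(s),\qquad \int_\tau^s\sqrt{\mu+\omega}\le CY(s). \tag{21}
$$

At time $\tau$, bulk neurons have $|z|\le2\sqrt{\ell/D}$ and $b\in[2/3,3/2]$. As long as $d\le1/10$, they satisfy $|\nabla U|\le C(\sqrt{\ell/D}+d)^k$, and hence $|\dot\theta|\le Cd^2+C\sqrt{\mu+\omega}$. It follows that
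$$d_s\le C_1Y(s)+C\int_\tau^sd_{s'}^2\,ds'.$$
By (20),
$$\int_\tau^sY^2\le C(\mu(s)+\ell^3\omega)\le\big(C\sqrt{\delta_1}+o(1)\big)Y(s).$$
For small $\delta_1$, a continuity argument therefore gives $d_s\le2C_1Y(s)<1/10$ for every bulk neuron.

*Correlation of the bulk.* Combining this uniform bound with (21), and using $k\ge2$,
$$
\kappa\int_{\mathcal B}|U(\theta_s)-U(\theta_\tau)|\,d\nu\le C\kappa\int_{\mathcal B}\big((\ell/D)^{k/2}d_s+d_s^{k+1}\big)d\nu\le C\ell^{k/2}\omega Y+CY^3.
$$
Here we used $\kappa D^{-k}\le D^{-\zeta}=\omega^2$. Since $\ell\le\log^2D$, the right side is at most $(C\sqrt{\delta_1}+o(1))(\mu+\omega)$.

At time $\tau$ the bulk contributes $o(\omega)$ to $\langle y,f\rangle$. The outliers always contribute at most $\Gamma_+\mu$. Thus, for small $\delta_1$,
$$\langle y,f_s\rangle\le\Gamma_+\mu+\tfrac12(\mu+\omega),$$
which excludes (B).

*Dissipation.* We conclude that $\mu(s_1)=\delta_1$. Since $|\dot\mu|\le C\mu$ and $\mu(\tau)$ is negligible, we have $s_1\ge\tau+1$ and $\mu\ge c\delta_1$ on $[s_1-1,s_1]$. A neuron with $U(\hat\theta)\ge\beta$ has $|\dot\theta|\ge\beta|\theta|$. By (5), $-\dot{\mathcal L}\ge\beta^2(\mu-\omega)$.

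It follows that $\mathcal L(s_1)\le(1-\delta_0)/2$ for some $\delta_0>0$ depending only on $y$. For every $\delta\le\delta_0$ we have proved that w.h.p.
$$
\kappa\tau\le T_N\le\kappa(\tau+J). \tag{22}
$$
Since $J=o(S_N)$ and $\varepsilon$ is arbitrary, (17) and (22) prove the bounds of Theorem 2. The special cases follow by evaluating (2). ∎

### F.3 Proof of Corollary 3

We have $\kappa S_\infty/D^k\asymp\gamma_c/\gamma$. Part 1 therefore follows from parts 1 and 3 of Proposition 1.

In part 2, Theorem 2 gives $T_\infty\asymp\kappa S_\infty=o(D^k)$. Also $S_N/S_\infty\to\infty$. Proposition 1(2) then gives $\sup_{t\le KT_\infty}\|f_t^N\|\to0$ in probability. The convergence holds in mean square because $\|f_t^N\|\le2+\|f_0^N\|$ and $\mathbb E\|f_0^N\|^2\le C\kappa^2/N\to0$. The assertion about $f^\infty$ follows from (5).

For part 3, pass to a subsequence along which $\log N/\lambda_*\to v\in[0,\infty]$. If $v=0$, part 2 gives $T_N/T_\infty\to\infty$ in probability. If $v>0$, Theorem 2 applies to both widths and gives
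$$\frac{T_N}{T_\infty}\to\frac{2v_1^{-(k-1)/2}+(k-1)v_1}{k+1},\qquad v_1=\min(v,1).$$
This limit equals one exactly when $v\ge1$. ∎

## G Proof of Proposition 4

Put $\lambda_0=\log N_0$. Use the same $\ell$, horizon $\bar S$ and reference flow for all widths in $[N_0,N_0^2]$. Fix a small $\varepsilon$ and put $c_0=\varepsilon/8$. Choose $K$ so that $K\sigma(3\lambda_0)\ge\bar S$, and take $\rho$ small enough for all the cases in the proof of Lemma 7. At these widths, w.h.p. every outlier is tame and has level at most $3\lambda_0$.

*Independent exit times.* Let each such initial point move in the deterministic potential $V_s$. Call this its *passive* trajectory, and let $\Theta$ be the first time at which it reaches $|z|=\rho$. Set $\Theta=\infty$ for all other initial points. The times $\Theta_i$ of different neurons are independent and identically distributed.

Passive trajectories satisfy (14) and (15) up to time $\bar S$. By the proof of Lemma 7(c), such a trajectory has $|z|\le2|z_0|$ until it enters the cone. After entering, it has $d|z|/ds\ge c'|z|^k$. Hence, up to time $\min(\Theta,\bar S)$,
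$$
\int\varrho^{k-1}ds=O(\log D),\qquad \int\varrho^{k+1}ds=O(1). \tag{23}
$$
If $\Theta\le\bar S$, then $U(\hat\theta)$ at the exit is bounded below by a positive constant.

By (9), the vector field for $z$ in (11) has local Lipschitz constant $C\varrho^{k-1}$. By (23), the resulting Gronwall factor is a fixed power of $D$. Lemma 6 therefore shows that the actual and passive values of $z$ differ by a negligible amount up to time $\min(\Theta,\tau)$.

*Choice of the width.* Define the quantiles
$$s^{(N)}=\inf\{s:\nu_\infty(\Theta\le s)\ge1/N\}.$$
The proofs of Lemma 7(b) and (d), together with (7), give $s^{(N)}=(1+O(\varepsilon))\sigma(\log N)$. As $N$ runs through the values $2^jN_0\le N_0^2$, these quantiles decrease by a total of at least $c\sigma(\lambda_0)$, in $O(\lambda_0)$ steps. So for some such $N$ with $2N\le N_0^2$,
$$
s^{(N)}-s^{(2N)}\ge c\,\sigma(\lambda_0)/\lambda_0\gg\lambda_0. \tag{24}
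$$
The last relation is the assumption $\lambda_0\ll D^{(k-1)/(k+3)}$. Take this width and the time $s_*=s^{(N)}-1$.

*A late run.* With probability at least $(1-1/N)^N\ge1/4$, every $\Theta_i$ exceeds $s_*$. By (14) and (23), we then have $M(s)=O(M(0))$ up to time $\min(s_*,\tau)$. Lemma 8 gives $M(0)\le e^{-2c_0\ell}$ w.h.p., so $\tau>s_*$. Thus $\langle y,f_{s_*}\rangle=o(1)$.

*An early run.* With probability at least $1-e^{-1/2}$, some $\Theta_i$ is at most $s^{(2N)}$. Unless $\tau$ has already occurred, this neuron has $U(\hat\theta)$ bounded below at time $\Theta_i$, and it contributes at least $c'/N$ to $M$. By Trapping and (6), after a bounded delay its mass grows at rate at least $\Gamma_-$ until $\tau$.

In either case $\tau\le s^{(2N)}+O(\lambda_0)$. By (22) and (24), $\mathcal L(s_*)\le(1-\delta_0)/2$. Equation (5) then gives $\langle y,f_{s_*}\rangle\ge\delta_0/2$.

After removing events of vanishing probability, each of the two outcomes has probability at least $1/5$. Hence $\operatorname{Var}\langle y,f^N_t\rangle\ge c\delta_0^2$ at $t=\kappa s_*$. ∎
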